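# A Short Exchange Proof of the Signed Ring Family Theorem for Parametric Bisubmodular Function Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige (2017) considered the minimization of the sum of a bisubmodular function and a parameterized box function given by two positive vectors. He showed that the minimizers, collected over all parameters for which the box function is bisubmodular, form a signed ring family. We give a simpler proof of his theorem with all its accompanying assertions. Uncrossing two minimizers amounts to moving one signed set from the first to the second, and pricing this signed set gives a cycle of five inequalities from which every assertion is read off. The triangle inequality takes the place of the bisubmodularity of the box function, and equal parameters need no separate treatment. We also give a short derivation of the decomposition by critical values.

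*Keywords:* Bisubmodular function, signed ring family, principal partition, subadditivity
*2000 MSC:* 90C27, 52B40, 06A07

## 1. Introduction

Bisubmodular functions are the signed counterpart of submodular functions. They arise as rank functions of delta-matroids and describe the convex hulls of jump systems [3, 10]. The minimizers of such a function form a signed ring family, which can be represented by a signed poset [1, 2].

For a submodular function, the theory of principal partitions gathers the minimizers of a whole one-parameter family of problems into a single distributive lattice (see the survey [4]). Fujishige [5] found the bisubmodular analogue. To a bisubmodular function $f$ he added the box function $w_\lambda(X,Y)=w^+(X)-\lambda w^-(Y)$ of [6], where $w^+$ and $w^-$ are positive vectors and $\lambda w^-\le w^+$. His main result [5, Theorem 3.2 and Corollary 3.3] is that the minimizers of $f+w_\lambda$ for all such $\lambda$ form one signed ring family $\mathcal L^*$.

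The proof in [5] is the only one we know. It first expands $w_\lambda$ on a reduced union and an intersection to show that $w_\lambda$ is bisubmodular, and determines the case of equality. It then estimates the sum of two optimal values, converting terms between the two parameters along the way.

We will see that this bookkeeping can be avoided. Replacing $x$ and $y$ by their intersection and reduced union just takes a signed set $d$ away from $x$ and adds it to $y$. Taking $d$ away saves its full weight, while adding it costs at most its weight. Thus the two parameters need only be compared on $d$. The strategy of uncrossing two optimal solutions is that of [5] and, earlier, of Topkis [11]. Our contribution is to carry it out by means of $d$ and the triangle inequality.

Section 2 fixes notation and checks the two identities that we need. Section 3 proves the theorem, and Section 4 derives the decomposition by critical values. No proof depends on a cited result. Section 5 compares the argument with earlier work, and Section 6 contains closing remarks.

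## 2. Definitions and Preliminaries

For a nonempty finite set $V$, write $3^V$ for the set of *signed sets* $(X,Y)$, where $X$ and $Y$ are disjoint subsets of $V$. The *reduced union* and the *intersection* of $x=(X_1,Y_1)$ and $y=(X_2,Y_2)$ are

$$x\sqcup y=\big((X_1\cup X_2)\setminus(Y_1\cup Y_2),\ (Y_1\cup Y_2)\setminus(X_1\cup X_2)\big),\qquad x\sqcap y=(X_1\cap X_2,\ Y_1\cap Y_2).$$

A subfamily of $3^V$ closed under both operations is a *signed ring family*. We call $f:3^V\to\mathbb R$ *bisubmodular* if

$$f(x)+f(y)\ge f(x\sqcup y)+f(x\sqcap y)\qquad(x,y\in3^V).\tag{1}$$

A pair $\{x,y\}$ for which (1) is an equality is an *$f$-bimodular pair*.

We identify $(X,Y)$ with the vector that is $+1$ on $X$, $-1$ on $Y$, and $0$ elsewhere, and we add and subtract signed sets as vectors. At an element $v$ with $x(v)=y(v)$, both operations return the common value. At any other element, $\sqcap$ returns $0$ and $\sqcup$ returns $x(v)+y(v)$. This gives the standard identity

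$$(x\sqcup y)+(x\sqcap y)=x+y.\tag{2}$$

Fix $w^+,w^-:V\to\mathbb R_{>0}$, and put

$$\lambda_*=\min_{v\in V}\frac{w^+(v)}{w^-(v)},\qquad w_\lambda(X,Y)=w^+(X)-\lambda w^-(Y),$$

where $w^\pm(Z)=\sum_{v\in Z}w^\pm(v)$. If $x$, $y$, and $x+y$ all lie in $3^V$, then at each $v$ either one of $x(v),y(v)$ is zero or the two cancel. Hence

$$w_\lambda(x)+w_\lambda(y)-w_\lambda(x+y)=\sum_{v:\ x(v)y(v)=-1}\big(w^+(v)-\lambda w^-(v)\big).\tag{3}$$

For $\lambda\le\lambda_*$ the summands are nonnegative, so that (3) is a *triangle inequality* for $w_\lambda$. For $\lambda<\lambda_*$ they are positive.

## 3. Parametric Bisubmodular Function Minimization

Let $f:3^V\to\mathbb R$ be bisubmodular. For $\lambda\le\lambda_*$ denote by $\mathcal L_\lambda$ the set of minimizers of $f+w_\lambda$ over $3^V$, and put $\mathcal L^*=\bigcup_{\lambda\le\lambda_*}\mathcal L_\lambda$.

The case $\lambda<\mu$ of the following theorem is [5, Theorem 3.2], and the case $\lambda=\mu$ contains [5, Lemma 3.1].

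**Theorem 3.1.** *Let $\lambda\le\mu\le\lambda_*$, $x=(X_1,Y_1)\in\mathcal L_\lambda$, and $y=(X_2,Y_2)\in\mathcal L_\mu$. Then*

$$x\sqcap y\in\mathcal L_\lambda,\qquad x\sqcup y\in\mathcal L_\mu.\tag{4}$$

*In addition,*

(a) *$\{x,y\}$ is both an $f$-bimodular and a $w_\mu$-bimodular pair;*

(b) *$Y_1\subseteq Y_2$ if $\lambda<\mu$;*

(c) *$X_1\cap Y_2=\emptyset$ if $\mu<\lambda_*$.*

(Proof) Put $d=(X_1\setminus X_2,\ Y_1\setminus Y_2)$. Then $x\sqcap y=x-d$, and so $x\sqcup y=y+d$ by (2). Since $d$ is a part of $x$, removing it from $x$ lowers each of $w_\lambda$ and $w_\mu$ by exactly its value at $d$. Therefore

$$\begin{aligned}
w_\lambda(d)&\le f(x-d)-f(x)&&\text{(optimality of }x)\\
&\le f(y)-f(y+d)&&\text{(bisubmodularity of }f)\\
&\le w_\mu(y+d)-w_\mu(y)&&\text{(optimality of }y)\\
&\le w_\mu(d)&&\text{(triangle inequality)}\\
&\le w_\lambda(d)&&(\lambda\le\mu),
\end{aligned}\tag{5}$$

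and all five are equalities. The first and third give (4), and the second and fourth give (a). The fifth says that $(\mu-\lambda)\,w^-(Y_1\setminus Y_2)=0$, which gives (b). If $\mu<\lambda_*$, the fourth and (3) show that $d$ and $y$ nowhere have opposite signs. On $X_1\cap Y_2$ we have $d=+1$ and $y=-1$, so (c) follows. □

**Corollary 3.2** ([5, Corollary 3.3]). *$\mathcal L^*$ is a signed ring family, and so is each $\mathcal L_\lambda$ with $\lambda\le\lambda_*$.*

(Proof) Given two members, name them $x\in\mathcal L_\lambda$ and $y\in\mathcal L_\mu$ so that $\lambda\le\mu$, and apply (4). □

## 4. The Structure of the Signed Ring Family $\mathcal L^*$

The decomposition described in [5, Lemma 4.1, Theorems 4.2 and 4.3] can be read from the optimal value

$$p(\lambda)=\min_{x\in3^V}\big(f(x)+w_\lambda(x)\big)\qquad(\lambda\le\lambda_*).$$

As a minimum of finitely many affine functions, $p$ is concave and piecewise linear. Let $\lambda_1<\dots<\lambda_\ell$ be its breakpoints in $(-\infty,\lambda_*)$, where $\ell\ge0$. Set $\lambda_0=-\infty$ and $\lambda_{\ell+1}=\lambda_*$.

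For $i=1,\dots,\ell+1$ let $(X_i^*,Y_i^*)$ be the intersection of all members of $\mathcal L_{\lambda_i}$. It belongs to $\mathcal L_{\lambda_i}$ by Corollary 3.2. Put

$$\mathcal M_i=\{(X,Y)\in\mathcal L_{\lambda_i}\mid Y=Y_i^*\}.$$

**Theorem 4.1.** *The following statements hold.*

(i) *For $i=1,\dots,\ell+1$ and $\lambda_{i-1}<\lambda<\lambda_i$ we have $\mathcal L_\lambda=\mathcal M_i$, and this family is a distributive lattice under componentwise inclusion. If $i\ge2$, then $\mathcal M_i=\mathcal L_{\lambda_{i-1}}\cap\mathcal L_{\lambda_i}$.*

(ii) *$Y_1^*\subsetneq\dots\subsetneq Y_{\ell+1}^*$. In particular, $\ell\le|V|$.*

(iii) *For $i=1,\dots,\ell$, the family $\mathcal L_{\lambda_i}$ differs from both $\mathcal M_i$ and $\mathcal M_{i+1}$.*

(Proof) (i) Each $x=(X,Y)$ defines a line $\lambda\mapsto f(x)+w_\lambda(x)$ of slope $-w^-(Y)$. This line lies on or above $p$, and it touches $p$ at $\lambda$ exactly when $x\in\mathcal L_\lambda$.

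On the closure of $I=(\lambda_{i-1},\lambda_i)$ the gap between the line and $p$ is affine and nonnegative. If it vanishes at a point of $I$, or at both ends of $I$ when $i\ge2$, then it vanishes on the whole closure. Hence $\mathcal L_\lambda$ is one family $\mathcal M\subseteq\mathcal L_{\lambda_i}$ for all $\lambda\in I$, and $\mathcal M=\mathcal L_{\lambda_{i-1}}\cap\mathcal L_{\lambda_i}$ if $i\ge2$.

Every $(X,Y)\in\mathcal M$ satisfies $Y\supseteq Y_i^*$ by the definition of $Y_i^*$, and $Y\subseteq Y_i^*$ by Theorem 3.1(b). So $\mathcal M\subseteq\mathcal M_i$, and $p$ has slope $-w^-(Y_i^*)$ on $I$. Conversely, the line of a member of $\mathcal M_i$ has this slope and touches $p$ at $\lambda_i$, so it agrees with $p$ on $I$. Thus $\mathcal M=\mathcal M_i$. This family is closed under $\sqcup$ and $\sqcap$, which act on it as $\cup$ and $\cap$ of first components. It is therefore a distributive lattice.

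(ii) The sets are nested by Theorem 3.1(b). They are distinct because the slopes $-w^-(Y_i^*)$ of $p$ are distinct.

(iii) By (i) and (ii), $\mathcal L_{\lambda_i}$ contains the disjoint nonempty families $\mathcal M_i$ and $\mathcal M_{i+1}$. □

By (i) and (iii), $\lambda_1,\dots,\lambda_\ell$ are exactly the *critical values* of [5] below $\lambda_*$. In [5] the endpoint $\lambda_*$ is also called critical when $\mathcal L_{\lambda_*}\ne\mathcal M_{\ell+1}$. In that case some $(X,Y)\in\mathcal L_{\lambda_*}$ has $Y\supsetneq Y_{\ell+1}^*$, which lengthens the chain in (ii). So there are at most $|V|$ critical values in either case.

## 5. Historical Notes

### 5.1. Fujishige's proof

The results of Sections 3 and 4 are due to Fujishige [5], up to small differences of formulation. His route to Corollary 3.2 has four parts:

- the bisubmodularity of $w_\lambda$ (Lemma 2.1 there, credited to [6]);
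- a description of the $w_\lambda$-bimodular pairs (Corollary 2.2);
- the case of a single parameter (Lemma 3.1);
- an eight-step estimate of the sum of two optimal values (Theorem 3.2).

Here these are replaced by the identities (2) and (3) and the cycle (5). Both proofs compare $x$ with $x\sqcap y$ and $y$ with $x\sqcup y$, and both use the hypothesis $\mu\le\lambda_*$ at elements where opposite signs cancel. In (5), however, no line has more than two terms, and the weights are never expanded on a reduced union or an intersection.

The cycle also asks less of the weights. Let $g(X,Y)=a(X)+b(Y)$ with $a,b\in\mathbb R^V$. Let $h:3^V\to\mathbb R$ satisfy $h\le g$, and $h(x+y)\le h(x)+h(y)$ whenever $x,y,x+y\in3^V$. Then (5) holds with $g$ and $h$ in place of $w_\lambda$ and $w_\mu$. So, for bisubmodular $f$, if $x$ minimizes $f+g$ and $y$ minimizes $f+h$, then $x\sqcap y$ minimizes $f+g$ and $x\sqcup y$ minimizes $f+h$.

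Such an $h$ need not be bisubmodular. On $V=\{1,2,3\}$ take $g(X,Y)=|X|+|Y|$ and $h(X,Y)=\big||X|-|Y|\big|$. Then $h$ vanishes at $(\{1\},\{2\})$ and $(\{1\},\{3\})$, but equals $1$ at their intersection and at their reduced union.

### 5.2. Parametric minimization on lattices

Comparing minimizers at two parameters through their meet and join, by a chain of inequalities that closes up, is the method of Topkis [11]; see also the supplement of [9]. His results concern lattices. They do not apply directly to $3^V$, where $x\sqcup y$ need not contain $x$ or $y$.

The second line of (5) is the signed version of the classical diminishing-returns form of submodularity. The vector notation for signed sets is common (see, e.g., [8, 10]), and an identity generalizing (2) is used in [7]. Reading critical values as breakpoints of the optimal value, as in Section 4, is a standard device of parametric optimization.

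## 6. Concluding Remarks

The main theorem of [5], in its full strength, follows from moving one signed set between two minimizers. As in [5], the signed poset associated with $\mathcal L^*$ is then supplied by the general representation theory of signed ring families [1, 2], which we have not reproved. We have not revisited [5, Theorem 4.4], which treats the two ends of the parameter range under additional hypotheses and does not depend on the main theorem. The questions raised in [5] about a universal vector and about faster algorithms are also outside the scope of this note.
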